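# Dynamic Matrix Completion When Every Entry Is Persistently Corrupted

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the completion of a sequence of $d$ matrices of size $n\times n$ and rank at most $r$ when the errors are persistent rather than sparse: every entry may carry an unknown offset of arbitrary size. We assume that the differences between the matrices are $\mu$-incoherent, including a joint incoherence condition, and that three given matrices have linearly independent column spaces and row spaces. In the absence of noise, a convex program followed by a closed-form step recovers the current matrix exactly, with high probability, once the number of random samples per frame is of order

$$\mu rn\log n+\sqrt{\mu rn^3\log n/d}.$$

We prove that this order is optimal, including the logarithms, for $\mu\ge24$ and $\mu r\log n\le n$. The guarantee depends neither on condition numbers nor on how slowly the matrices move. It extends to errors that are independent across entries and differ between any two frames with a fixed probability below $1/2$. Worst-case outliers may be added on a fixed set occupying a fraction of order $1/(\mu r)$ of each row and column. Under Gaussian noise, the same program estimates the differences between the matrices with average error proportional to the noise level.

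**Keywords:** robust matrix completion; low-rank; persistent corruption; convex optimization; sample complexity

## 1 Introduction

Low-rank structure makes it possible to recover a matrix from few of its entries [1, 2], even when some of them are grossly wrong [3]. For an incoherent $n\times n$ matrix of rank $r$, Li [4] proves exact recovery from $O(\mu rn\log^2n)$ samples with a small constant fraction of randomly placed errors. Ref. [5] combines random and adversarial errors at the price of further logarithms. Ref. [6] tolerates a worst-case fraction of order $1/(\mu r)$ in each row and column, with a sample size quadratic in $\mu r$. Noisy versions are analyzed in [7, 8], and the recent preprints [9, 10] address the optimal sample size for one uncorrupted matrix. All of these exact recovery results need a supply of correct entries.

For data that change over time, Xu and Davenport [11] pool the frames of a low-rank sequence in which one factor follows a random walk. Ref. [12] treats smooth sequences, and Ref. [13] tracks a subspace through missing entries and sparse outliers. Our starting point is the work of Wang, Gao and Wang [14], who add $s$ bounded errors per frame to the model of [11]. They fit one error matrix to all frames, because a damaged sensor tends to repeat its error, and they report that this helps numerically. Their analysis does not use the repetition. Its bound concerns the global minimizer of a nonconvex problem and contains a term of order $s/n^2$.

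This leaves a basic question: can the persistence of the errors replace their sparsity, and at what cost in samples? In the extreme case, every sensor has its own unknown offset and no reading is ever correct. Blind calibration [15] considers such offsets for complete observations from a known subspace. With missing data, the natural approach is to subtract two frames and complete the difference. However, two frames with $m$ samples each share only about $m^2/n^2$ entries. That approach needs $m\gtrsim n^{3/2}$ however long the sequence is.

This paper answers the question for sequences with incoherent changes. We complete all pairwise differences together. Each difference can be undersampled by a factor of order $d$, and one convex program still recovers all of them (Theorem 1). If three frames have independent column and row spaces, the matrices themselves then follow from a closed formula (Theorem 2). The sample size is optimal up to an absolute constant (Theorem 3). In particular, once $d\gtrsim n/(\mu r\log n)$, corrupting every entry costs only a constant factor over completing one clean matrix. To the best of our knowledge, this is the first completion guarantee under an arbitrary dense persistent corruption.

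Several ingredients have precedents.

- Differencing with an absolute loss is a classical way to remove fixed effects [16].
- Penalties on all pairwise differences appear in convex clustering [17].
- Refs. [18, 19] use the contraction principle for noisy completion with Lipschitz losses.
- We avoid a dual certificate by projecting a random sign matrix and bounding it entrywise. This idea comes from $\ell_1$ subspace embeddings [20, 21].
- Our closed formula is twice the parallel sum of [22].

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, Section 4 gives the algorithm, and Section 5 concludes. The proofs are in the appendices.

## 2 Model and Proposed Method

Let $n\ge3$, and let $\bar L^1,\dots,\bar L^d\in\mathbb R^{n\times n}$ be deterministic matrices of rank at most $r$. No law of motion is imposed. The measurements at time $t$ are

$$Y^t=\bar L^t+C^t+S^t+Z^t. \tag{1}$$

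Here $C^t$ is a persistent error, which may be dense and unbounded, $S^t$ contains sparse worst-case outliers, and $Z^t$ is noise. We observe $Y^t$ on a set $\Omega^t$. Each entry $e=(i,j)$ belongs to $\Omega^t$ with probability $p$, independently over $e$ and $t$. Thus $m=pn^2$ is the expected number of samples per frame. As in [14], the goal is to recover $\bar L^d$.

We work with a window consisting of the last $w$ frames, where $2\le w\le d$. For any sequence of matrices, write $M^{st}=M^s-M^t$. We call the matrices $\bar L^{st}$ the *changes*. The symbol $\operatorname{Avg}$ denotes the average over ordered pairs $s\ne t$ in the window. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms.

If entry $e$ is observed in at least two frames of the window, set $\chi_e=1$ and select a uniformly random ordered pair $(s_e,t_e)$ of distinct such frames. Otherwise set $\chi_e=0$ and choose the pair arbitrarily. Selections at different entries are independent. Define

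$$\pi=\mathbb P\{\mathrm{Bin}(w,p)\ge2\},\qquad q=\frac{2\pi}{w}. \tag{2}$$

Then $\mathbb P\{\chi_e=1\}=\pi$. Given $\chi_e=1$, the selected pair is uniform over the window, by symmetry. Hence $q$ is the probability that a given reading is used.

Let $\hat M$ be any minimizer of the convex function

$$F(M)=\frac1\pi\sum_e\chi_e\left|M_e^{s_et_e}-Y_e^{s_et_e}\right|+\lambda\operatorname{Avg}\|M^{st}\|_* \tag{3}$$

over sequences indexed by the window. Adding the same matrix to every $M^t$ does not change $F$, so we normalize $M^d=0$. To undo this shift, we take three frames $a,b,c$ and set

$$\hat L^a=2\hat M^{ab}\left(\hat M^{ab}+\hat M^{ac}\right)^\dagger\hat M^{ac},\qquad \hat L^t=\hat L^a+\hat M^{ta}, \tag{4}$$

where $\dagger$ denotes the Moore–Penrose inverse.

## 3 Results: Theoretical

### 3.1 Assumptions

**Definition 1** Let $\mu\ge1$. A change with compact SVD $\bar L^{st}=U\Sigma V^T$ is *$\mu$-incoherent* if

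$$\max_i\|U_{i\cdot}\|_2^2\le\frac{\mu r}{n},\qquad \max_j\|V_{j\cdot}\|_2^2\le\frac{\mu r}{n},\qquad \|UV^T\|_\infty\le\frac{\sqrt{\mu r\log n}}{n}.$$

A zero change is $\mu$-incoherent.

The third inequality is the joint incoherence condition of [3, 4], relaxed by a factor $\sqrt{\log n}$. It follows from the first two when $\mu r\le\log n$. Ref. [23] gives evidence that efficient recovery from gross errors needs a condition of this kind.

**Definition 2** For frames $a,b,c$, let $\mathbf U$ be the concatenation of orthonormal bases of their column spaces, and define $\mathbf V$ likewise for their row spaces. The frames are *independent* if $\mathbf U$ and $\mathbf V$ have full column rank. In that case, $\vartheta_{abc}$ is the smaller of their least singular values. Otherwise $\vartheta_{abc}=0$.

Put $\xi_e^{st}=C_e^{st}+Z_e^{st}$ and

$$\psi_e^{st}(h)=\mathbb E\left(|h-\xi_e^{st}|-|\xi_e^{st}|\right).$$

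Fix $\delta\in(0,1]$ and $\eta\ge0$. For the frames in the window, we assume the following.

- **(a)** Every change is $\mu$-incoherent.
- **(b)** The trajectories $(C_e^t,Z_e^t)_t$ are independent across entries, and independent of the sampling and selection. For all $e$, $s\ne t$ and $h\in\mathbb R$,
$$\psi_e^{st}(h)\ge\delta(|h|-\eta). \tag{5}$$
- **(c)** Each $S^t$ is supported in a deterministic set with at most $\delta n/(400\mu r)$ entries in each row and column. Its values may depend on everything else.

Assumption (b) allows a different law at every entry and arbitrary dependence over time. It holds with $\eta=0$ whenever

$$\mathbb P\{\xi_e^{st}>0\}\le\frac{1-\delta}{2}\quad\text{for all }e\text{ and all }s\ne t. \tag{6}$$

Indeed, for $h>0$ we have $\psi_e^{st}(h)=\int_0^h(1-2\mathbb P\{\xi_e^{st}>u\})\,du\ge\delta h$. The case $h<0$ follows from $\xi_e^{ts}=-\xi_e^{st}$. In particular, if $Z^t=0$ and $C^t=C$ for any fixed matrix $C$, then (b) holds with $\delta=1$ and $\eta=0$.

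### 3.2 Theoretical Recovery Guarantee

Set

$$\beta=\frac{\min\{\mu r,\sqrt{\mu r\log n}\}}{n},\qquad \lambda=\frac{\delta}{2\beta}.$$

**Theorem 1** *There is an absolute constant $K_0$ with the following property. If (a)–(c) hold and*

$$q\ge\frac{K_0\mu r\log n}{\delta^2n}, \tag{7}$$

*then, with probability at least $1-n^{-9}$, every minimizer of (3) satisfies*

$$\operatorname{Avg}\frac1{n^2}\|\hat M^{st}-\bar L^{st}\|_1\le4\eta.$$

*In particular, all changes in the window are recovered exactly when $\eta=0$.*

**Theorem 2** *Let $d\ge3$ and $w=\min\{d,\max\{3,\lfloor1/p\rfloor\}\}$. Suppose that (a)–(c) hold with $\eta=0$ and that the frames $a,b,c$ used in (4) are independent. If*

$$m\ge\max\left\{\frac{7K_0\mu rn\log n}{\delta^2},\ \sqrt{\frac{7K_0\mu rn^3\log n}{\delta^2d}}\right\}, \tag{8}$$

*then, with probability at least $1-n^{-9}$, $\hat L^t=\bar L^t$ for every frame in the window, including $t=d$.*

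The next result treats Gaussian noise.

**Corollary 1** *Assume (a), (c), (7) and the independence conditions in (b), with $\delta\le1/6$. Suppose that $\mathbb P\{C_e^s\ne C_e^t\}\le\delta$ for all $e,s,t$. Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the $C^t$. With probability at least $1-n^{-9}$,*

$$\operatorname{Avg}\frac1{n^2}\|\hat M^{st}-\bar L^{st}\|_1\le30\,\delta\sigma.$$

*If also $\|\bar L^t\|_\infty\le\alpha$ for all $t$, let $\tilde M^{st}$ be $\hat M^{st}$ with its entries clipped to $[-2\alpha,2\alpha]$. On the same event,*

$$\operatorname{Avg}\frac1{n^2}\|\tilde M^{st}-\bar L^{st}\|_F^2\le360\,\delta^2\sigma\max\{\sigma,4\alpha\}. \tag{9}$$

For constant $C^t$ and $S^t=0$, one may choose $\delta$ to give equality in (7), provided this value is at most $1/6$. The mean absolute error is then $O(\sigma\sqrt{\mu r\log n/(nq)})$. Neither the size nor the support of the corruption enters.

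The assumptions on the matrices hold for Gaussian random walks.

**Corollary 2** *Let $3r\le n$, $w\le n$ and $\bar L^t=U^t(V^t)^T$. Let $U^1,V^1\in\mathbb R^{n\times r}$ have i.i.d. standard Gaussian entries, and let their increments have i.i.d. $\mathcal N(0,\sigma_U^2)$ and $\mathcal N(0,\sigma_V^2)$ entries. Assume that these are mutually independent, and independent of the errors and the sampling. Then (a) holds with $\mu r=K(r+\log n)$ with probability at least $1-n^{-9}$, where $K$ is absolute. If $\sigma_U,\sigma_V>0$, any three distinct frames are almost surely independent.*

### 3.3 Lower Bounds

Let $\mathcal L$ be the set of sequences of $d$ rank-$r$ matrices whose changes are all $\mu$-incoherent and whose last three frames are independent.

**Theorem 3** *Let $d\ge3$, $\mu\ge24$, $\mu r\log n\le n$ and $S^t=0$.*

*(i) Let $Z^t=0$ and $\tau\in[1,\infty]$. Independently at each entry, let $C_e^t$ be standard Gaussian and be redrawn with probability $1/\tau$ at each step. If*

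$$p\min\{1,pd,p\tau\}\le\frac{\mu r\log n}{48n},$$

*then for every estimator there is a sequence in $\mathcal L$ for which it returns $\bar L^d$ with probability at most $\exp(-\sqrt n/8)$.*

*(ii) If $\delta\le1/2$ and $p\min\{1,pd\}\le\mu r\log n/(48\delta^2n)$, the same conclusion holds for some sequence in $\mathcal L$ and some errors that are independent across entries and satisfy (6).*

*(iii) Let $dr\le n$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. For every estimator of the changes, there are a rank-$r$ sequence with $\mu$-incoherent changes and a constant corruption for which the expected absolute error, averaged over all entries and all pairs of frames, is at least*

$$\frac{\sigma}{44}\sqrt{\frac{r}{np\min\{1,pd\}}}.$$

Part (i) with $\tau=\infty$ and part (ii) show that (8) is optimal up to an absolute constant in all of $n$, $\mu r$, $d$ and $\delta$. When $w=d\le1/p$, the rate stated after Corollary 1 is within a factor $O(\sqrt{\mu\log n})$ of part (iii).

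**The role of $d$.** The required number of samples per frame decreases as $d^{-1/2}$ until $d$ reaches order $n/(\delta^{-2}\mu r\log n)$. Further history can then save only a constant factor.

**The lifetime of the errors.** Suppose that there is no noise and that each error changes with probability at most $1/\tau$ per step, independently across entries, where $\tau\ge12$. Over the last $\min\{d,\lfloor\tau/4\rfloor\}$ frames, (6) holds with $\delta=1/2$. By Theorems 2 and 3(i), the optimal sample size over $\mathcal L$ is

$$m\asymp\mu rn\log n+\sqrt{\frac{\mu rn^3\log n}{\min\{d,\tau\}}}.$$

**The role of the drift.** By Corollary 2, arbitrarily small positive values of $\sigma_U$ and $\sigma_V$ suffice for exact recovery. Both factors must move. If $U$ is fixed, as in [11, 14], then $\bar L^t+UW^T$ and $C^t-UW^T$ produce the same data for every $W$. Theorem 1 still recovers the changes, but no method can remove this ambiguity. Two frames do not suffice either, since $(\bar L^1,\bar L^2)$ and $(-\bar L^2,-\bar L^1)$ have the same change.

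**A single matrix.** Take $w=d=2$, let the first frame be zero and error-free, and put $p=\sqrt{p_0}$. Then $q=\pi=p_0$, and (3) is the usual nuclear norm plus $\ell_1$ program for one matrix sampled at rate $p_0$. Under (a), (c) and (6), with independent errors, Theorem 1 gives exact recovery from $O(\delta^{-2}\mu rn\log n)$ samples. This saves a logarithm over [4], allows any fixed error rate below $1/2$, and admits the worst-case outliers in (c) at the same time.

## 4 Algorithm for Dynamic Matrix Completion with Persistent Errors

**Algorithm 1**

**Input:** the observations, parameters $p,w,\lambda$, and frames $a,b,c$ (by default, the last three).

1. At each entry observed at least twice in the window, select a random pair of readings and form their difference.
2. Minimize (3) subject to $M^d=0$.
3. **Return** the matrices (4).

Step 2 is a semidefinite program of size polynomial in $n$ and $w$. As usual, exact recovery refers to its exact minimizer. Step 3 rests on the following deterministic statement. For a matrix $G$, let $G_\kappa$ be obtained by deleting its singular values that are at most $\kappa$.

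**Proposition 1** *Let the frames $a,b,c$ be independent, and put $A=\bar L^{ab}$ and $B=\bar L^{ac}$. Then*

$$\bar L^a=2A(A+B)^\dagger B.$$

*If $\|\hat A-A\|\le\gamma$ and $\|\hat B-B\|\le\gamma$, then for every $\kappa>0$,*

$$\left\|2\hat A\big((\hat A+\hat B)_\kappa\big)^\dagger\hat B-\bar L^a\right\|\le\frac{78}{\vartheta_{abc}^2}\left(\kappa+\frac{\gamma^2}{\kappa}\right). \tag{10}$$

This also gives stability for the matrices themselves. In the setting of (9), let $\kappa^2$ be $n^2$ times its right side, and apply (10) to $\tilde M^{ab}$ and $\tilde M^{ac}$. The average of $\gamma^2$ over ordered triples is at most $2\kappa^2$. The resulting estimates therefore satisfy, on average over ordered triples,

$$\frac{\vartheta_{abc}^2}{n}\|\hat L^a-\bar L^a\|=O\left(\delta\sqrt{\sigma(\sigma+\alpha)}\right). \tag{11}$$

## 5 Conclusion and Discussion

For low-rank sequences with incoherent changes and three independent frames, persistence of the errors can replace sparsity. We have determined the number of samples needed for exact recovery up to a constant factor, and a convex program attains it.

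Some restrictions remain. Incoherence is assumed for the changes, and it does not follow from incoherence of the individual frames. The noise bounds are averages over the window, and we do not claim that (11) is optimal. The constants are not optimized, and we report no numerical experiments. Unknown sensor gains are a natural next problem.

## Appendix A: Notation and Auxiliary Results

The letter $K$ denotes absolute constants that do not depend on $K_0$. We write $\|X\|_{L^k}=(\mathbb E|X|^k)^{1/k}$. For $\bar L^{st}=U\Sigma V^T$, define the orthogonal projections

$$\mathcal P_{st}X=UU^TX+XVV^T-UU^TXVV^T,\qquad \mathcal P_{st}^\perp=\mathcal I-\mathcal P_{st}.$$

Let $E_e$ be the matrix unit at $e$. Assumption (a) gives

$$\|\mathcal P_{st}E_e\|_F^2\le\frac{2\mu r}{n},\qquad \|UV^T\|_\infty\le\beta.$$

The subgradient inequality for the nuclear norm [1] then yields

$$\|\bar L^{st}+X\|_*-\|\bar L^{st}\|_*\ge\langle UV^T,X\rangle+\|\mathcal P_{st}^\perp X\|_*\ge\|\mathcal P_{st}^\perp X\|_*-\beta\|X\|_1. \tag{12}$$

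We use four standard results. Below, the $\varepsilon_e$ are independent uniform signs and $k\ge1$.

**(F1) Symmetrization and contraction** [24, Lemma 6.3 and Theorem 4.12]. For independent bounded random functions $f_e$,

$$\Big\|\sup_H\Big|\sum_e\big(f_e(H)-\mathbb Ef_e(H)\big)\Big|\Big\|_{L^k}\le2\Big\|\sup_H\Big|\sum_e\varepsilon_ef_e(H)\Big|\Big\|_{L^k}.$$

If the $\varphi_e$ are 1-Lipschitz with $\varphi_e(0)=0$ and $T$ is bounded, then

$$\Big\|\sup_{x\in T}\Big|\sum_e\varepsilon_e\varphi_e(x_e)\Big|\Big\|_{L^k}\le2\Big\|\sup_{x\in T}\Big|\sum_e\varepsilon_ex_e\Big|\Big\|_{L^k}.$$

**(F2) Bernstein's inequality** [25]. A sum of independent centered variables, each bounded by $v_1$ in absolute value and with total variance at most $v_2$, has $L^k$ norm at most $K(\sqrt{kv_2}+kv_1)$.

**(F3) Spectral norm** [26, Corollary 3.12, applied to the symmetric dilation]. Let an $n\times n$ matrix $X$ have independent, symmetrically distributed entries, bounded by $v_1$ and of variance at most $v_2$. Then for $u\ge0$,

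$$\mathbb P\{\|X\|\ge3\sqrt{nv_2}+u\}\le2n\exp\left(-u^2/(Kv_1^2)\right).$$

**(F4) Testing** [27, Chapter 2]. Any test between two equally likely distributions with Kullback–Leibler divergence $D$ errs with probability at least $\frac14\exp(-D)$.

## Appendix B: Proof of Theorem 1

Since $q\le2/w$, condition (7) with $K_0\ge2$ implies $w\le n$. We identify sequences that differ by a common matrix. On the resulting space,

$$N(H)=\operatorname{Avg}\left(\delta\|H^{st}\|_1+2\lambda\|\mathcal P_{st}^\perp H^{st}\|_*\right)$$

is a norm. The function $F$ is coercive on this space, so minimizers exist.

Write $\xi_e=\xi_e^{s_et_e}$, and define the excess loss without the outliers by

$$\mathcal E(H)=\frac1\pi\sum_e\chi_e\left(|H_e^{s_et_e}-\xi_e|-|\xi_e|\right).$$

The selected pairs are uniform and independent of the errors. Thus (5) gives

$$\Psi(H):=\mathbb E\mathcal E(H)=\operatorname{Avg}\sum_e\psi_e^{st}(H_e^{st})\ge\delta\operatorname{Avg}\|H^{st}\|_1-\delta\eta n^2. \tag{13}$$

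Let $\mathcal B$ be the set of entries $e$ with $\chi_e=1$ that lie in the support set of assumption (c) for frame $s_e$ or frame $t_e$. The next two lemmas are proved in Appendix C.

**Lemma 1** *For each fixed $R>0$, with probability at least $1-n^{-10}$,*

$$\sup_{N(H)\le R}|\mathcal E(H)-\Psi(H)|\le R/8.$$

**Lemma 2** *With probability at least $1-n^{-10}$, every $H$ satisfies*

$$\frac1\pi\sum_{e\in\mathcal B}|H_e^{s_et_e}|\le N(H)/16.$$

Fix $R>4\delta\eta n^2$ and work on both events. For all real $h,x$, the quantity $|h-x|-|x|$ lies in $[-|h|,|h|]$. Hence the outliers alter the excess loss by at most twice the sum in Lemma 2, whatever their values. By (12) and $\lambda\beta=\delta/2$, every $H$ with $N(H)\le R$ satisfies

$$F(\bar L+H)-F(\bar L)\ge\Psi(H)-\frac R4+\operatorname{Avg}\left(\lambda\|\mathcal P_{st}^\perp H^{st}\|_*-\frac\delta2\|H^{st}\|_1\right). \tag{14}$$

By (13), the right side is at least

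$$\frac{N(H)}2-\frac R4-\delta\eta n^2,$$

which is positive when $N(H)=R$.

Let $\hat H=\hat M-\bar L$ for a minimizer $\hat M$. By convexity, $F\le F(\bar L)$ on the segment from $\bar L$ to $\hat M$. This segment cannot meet the sphere of radius $R$ about $\bar L$, so $N(\hat H)<R$.

We have shown that, for each $R>4\delta\eta n^2$, the probability that some minimizer has $N(\hat H)\ge R$ is at most $2n^{-10}\le n^{-9}$. These events increase as $R$ decreases. Letting $R\downarrow4\delta\eta n^2$ shows that, with probability at least $1-n^{-9}$, all minimizers satisfy $N(\hat H)\le4\delta\eta n^2$. The theorem follows because $N(\hat H)\ge\delta\operatorname{Avg}\|\hat H^{st}\|_1$. ∎

## Appendix C: Proofs of Lemmas 1 and 2

Both proofs use one deterministic inequality. For real numbers $\zeta=(\zeta_e)$, define matrices $\Xi^s$ by

$$\Xi_e^s=\frac{\chi_e\zeta_e}{q}\left(\mathbf 1\{s_e=s\}-\mathbf 1\{t_e=s\}\right),$$

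and put

$$\Theta(\zeta)=\max_{s\ne t}\max\left\{\frac{\|\mathcal P_{st}\Xi^s\|_\infty}{\delta},\ \frac{\|\Xi^s\|}{2\lambda}\right\}.$$

**Lemma 3** *For all $\zeta$ and $H$,*

$$\Big|\frac1\pi\sum_e\chi_e\zeta_eH_e^{s_et_e}\Big|\le2\,\Theta(\zeta)N(H).$$

*Proof* Since $\sum_s\Xi^s=0$,

$$\sum_{s\ne t}\langle\Xi^s,H^s-H^t\rangle=w\sum_s\langle\Xi^s,H^s\rangle=\frac wq\sum_e\chi_e\zeta_eH_e^{s_et_e}.$$

Using $q=2\pi/w$, we obtain

$$\frac1\pi\sum_e\chi_e\zeta_eH_e^{s_et_e}=\frac{2(w-1)}{w}\operatorname{Avg}\langle\Xi^s,H^{st}\rangle. \tag{15}$$

For each pair,

$$\langle\Xi^s,H^{st}\rangle=\langle\mathcal P_{st}\Xi^s,H^{st}\rangle+\langle\Xi^s,\mathcal P_{st}^\perp H^{st}\rangle.$$

Its absolute value is therefore at most

$$\|\mathcal P_{st}\Xi^s\|_\infty\|H^{st}\|_1+\|\Xi^s\|\,\|\mathcal P_{st}^\perp H^{st}\|_*.$$

Averaging proves the lemma. ∎

Identity (15) is where the frames are pooled. The matrix $\Xi^s$ contains the comparisons of frame $s$ with every other frame, so it is $w-1$ times denser than the sample of one change.

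**Proof of Lemma 1** Let $k=\lceil\log n\rceil$. The summands of $\mathcal E$ are independent and bounded on $\{N(H)\le R\}$. Each has the form $\varphi_e(x_e)$ with

$$x_e=\chi_eH_e^{s_et_e}/\pi,\qquad \varphi_e(x)=|x-\xi_e/\pi|-|\xi_e/\pi|.$$

Apply symmetrization, then contraction conditionally on the selections and errors, and then Lemma 3. This gives

$$\Big\|\sup_{N(H)\le R}|\mathcal E(H)-\Psi(H)|\Big\|_{L^k}\le8R\,\|\Theta(\varepsilon)\|_{L^k}. \tag{16}$$

For $\zeta=\varepsilon$ and fixed $s$, the entries of $\Xi^s$ are independent. They equal $\pm1/q$ with probability $q/2$ each and are zero otherwise.

For an entry $e'$, we have

$$(\mathcal P_{st}\Xi^s)_{e'}=\sum_e\Xi_e^s\langle\mathcal P_{st}E_e,\mathcal P_{st}E_{e'}\rangle.$$

Each coefficient is at most $2\mu r/n$ in absolute value, and their squares sum to $\|\mathcal P_{st}E_{e'}\|_F^2\le2\mu r/n$. Thus (F2) applies with $v_1=v_2=2\mu r/(nq)$. By (7),

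$$\|(\mathcal P_{st}\Xi^s)_{e'}\|_{L^k}\le K\delta/\sqrt{K_0}.$$

Next, (F3) with $v_1=v_2=1/q$ gives

$$\big\|\,\|\Xi^s\|\,\big\|_{L^k}\le K\left(\sqrt{\frac nq}+\frac{\sqrt{\log n}}q\right)\le2K\sqrt{\frac nq},$$

because $nq\ge\log n$. Moreover,

$$2\lambda\ge\frac{\delta n}{\sqrt{\mu r\log n}}\ge\sqrt{\frac{K_0n}{q}}.$$

Hence $\Theta(\varepsilon)$ is a maximum of at most $2n^4$ variables, each with $L^k$ norm at most $K/\sqrt{K_0}$. Since $(2n^4)^{1/k}$ is bounded, the right side of (16) is at most $KR/\sqrt{K_0}$. By Markov's inequality, the failure probability is at most $(8K/\sqrt{K_0})^k$. This is at most $n^{-10}$ for sufficiently large $K_0$. ∎

**Proof of Lemma 2** Put $\nu=\delta n/(400\mu r)$. Fix a frame $s$ and a row or column. Count the entries of $\mathcal B$ in that line whose selected pair contains $s$.

The count is a sum of independent indicators. Each entry is used in frame $s$ with probability $q$, and its partner frame is then uniform. The mean is therefore at most $2q\nu$. By Chernoff's inequality, the count exceeds $4q\nu$ with probability at most $\exp(-2q\nu/3)$. Since $q\nu\ge K_0\log n/400$, for large $K_0$ all $2nw$ counts are at most $4q\nu$ with probability at least $1-n^{-10}$.

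On this event, fix any $H$. Let $\zeta_e$ be the sign of $H_e^{s_et_e}$ on $\mathcal B$ and zero elsewhere. Every row and column of $\Xi^s$ has $\ell_1$ norm at most $4\nu$, so $\|\Xi^s\|\le4\nu$.

The entries of $UU^T$ and $VV^T$ are at most $\mu r/n$ in absolute value, and their rows have Euclidean norm at most $\sqrt{\mu r/n}$. Each of the three terms of $\mathcal P_{st}\Xi^s$ thus has entries bounded by $4\nu\mu r/n$. Together with $2\lambda\ge\delta n/(\mu r)$, this gives $\Theta(\zeta)\le12/400$. Lemma 3 completes the proof, since $24/400<1/16$. ∎

## Appendix D: Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1** Use singular vectors as the bases in Definition 2, and let $\Sigma^a,\Sigma^b,\Sigma^c$ contain the singular values. Then

$$G:=A+B=\mathbf U\operatorname{diag}(2\Sigma^a,-\Sigma^b,-\Sigma^c)\mathbf V^T.$$

Define

$$P=\mathbf U\operatorname{diag}(\tfrac12I,I,0)\mathbf U^\dagger,\qquad Q=(\mathbf V^\dagger)^T\operatorname{diag}(\tfrac12I,0,I)\mathbf V^T.$$

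Since $\mathbf U^\dagger\mathbf U=\mathbf V^\dagger\mathbf V=I$, we have $A=PG$, $B=GQ$ and $PGQ=\bar L^a/2$. Hence

$$AG^\dagger B=PGG^\dagger GQ=\bar L^a/2.$$

For (10), put $\omega=\sqrt3/\vartheta_{abc}\ge1$, so that $\|P\|,\|Q\|\le\omega$. Let $\hat G=\hat A+\hat B$, and write

$$\hat A=P\hat G+\Delta_1,\qquad \hat B=\hat GQ+\Delta_2.$$

Then $\|\Delta_1\|,\|\Delta_2\|\le3\omega\gamma$, and

$$\hat A\hat G_\kappa^\dagger\hat B=P\hat G_\kappa Q+\Delta_1\hat G_\kappa^\dagger\hat GQ+P\hat G\hat G_\kappa^\dagger\Delta_2+\Delta_1\hat G_\kappa^\dagger\Delta_2.$$

The matrices $\hat G_\kappa^\dagger\hat G$ and $\hat G\hat G_\kappa^\dagger$ are orthogonal projections. Also $\|\hat G_\kappa-G\|\le\kappa+2\gamma$ and $\|\hat G_\kappa^\dagger\|\le1/\kappa$. The distance from $PGQ$ is therefore at most

$$\omega^2\left(\kappa+8\gamma+\frac{9\gamma^2}\kappa\right)\le13\,\omega^2\left(\kappa+\frac{\gamma^2}\kappa\right).$$

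Multiplying by two gives (10). ∎

**Proof of Theorem 2** Either $w=3$ or $3<w\le1/p$. In the first case, $\pi\ge p^2$. In the second,

$$\pi\ge\binom w2p^2(1-p)^{w-2}\ge\binom w2p^2\exp(-1).$$

Both cases give $q\ge wp^2/5$. The choice of $w$ also gives $wp\ge\frac34\min\{1,pd\}$, and hence

$$q\ge\tfrac17\,p\min\{1,pd\}.$$

Thus (8) implies (7). Theorem 1 recovers all changes, and Proposition 1 shows that (4) is exact. ∎

## Appendix E: Proofs of the Corollaries

**Proof of Corollary 1** Define the Huber function

$$\phi(h)=\int_0^{|h|}\min\{u/\sigma,1\}\,du.$$

It satisfies $\phi(h)\ge\theta|h|-\theta^2\sigma/2$ for $0\le\theta\le1$.

For $X\sim\mathcal N(0,2\sigma^2)$, the function $u\mapsto\mathbb P\{|X|\le u\}$ is concave on $[0,\infty)$ and exceeds $1/2$ at $u=\sigma$. Therefore

$$\mathbb E(|h-X|-|X|)=\int_0^{|h|}\mathbb P\{|X|\le u\}\,du\ge\tfrac12\phi(h).$$

Condition on whether $C_e^{st}=0$, and then take $\theta=6\delta$. This gives

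$$\psi_e^{st}(h)\ge\frac{1-\delta}2\phi(h)-\delta|h|\ge\frac13\phi(h)-\delta|h|\ge\delta(|h|-6\delta\sigma). \tag{17}$$

So (5) holds with $\eta=6\delta\sigma$. Apply the argument of Appendix B with $R=5\delta\eta n^2=30\delta^2\sigma n^2$. The inequality $N(\hat H)<R$ is enough for the first claim.

At $H=\hat H$, the left side of (14) is nonpositive, so $\Psi(\hat H)\le R$. By (17),

$$\operatorname{Avg}\sum_e\phi(\hat H_e^{st})\le3\left(\Psi(\hat H)+\delta\operatorname{Avg}\|\hat H^{st}\|_1\right)\le6R.$$

Clipping replaces an error $h$ by an error $h'$ with $|h'|\le\min\{|h|,4\alpha\}$. Considering $|h|\le\sigma$ and $|h|>\sigma$ separately gives $(h')^2\le2\max\{\sigma,4\alpha\}\phi(h)$. This proves (9). ∎

**Proof of Corollary 2** A change $\bar L^{st}=U\Sigma V^T$ has rank at most $2r$. Its law is unchanged by multiplication on the left and right by independent Haar orthogonal matrices.

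After this multiplication, a row of the left factor has the form $U^Tx$, and an entry of the polar factor has the form $\langle VU^Tx,x'\rangle$. Here $x,x'$ are independent uniform unit vectors. By concentration on the sphere [25], with probability at least $1-n^{-15}$,

$$\|U^Tx\|_2^2\le K\frac{r+\log n}{n},\qquad |\langle VU^Tx,x'\rangle|\le K\|U^Tx\|_2\sqrt{\frac{\log n}{n}}.$$

The right factor is treated in the same way. A union bound over entries and pairs of frames proves (a).

If $\sigma_U,\sigma_V>0$, the $n\times3r$ matrices $[U^a,U^b,U^c]$ and $[V^a,V^b,V^c]$ have densities. They therefore have full column rank almost surely. ∎

## Appendix F: Proof of Theorem 3

Let $u_1,\dots,u_n$ be the orthonormal discrete cosine basis, for which $\|u_k\|_\infty\le\sqrt{2/n}$. The use of column blocks below follows the coupon-collector argument of [2].

**Construction for (i) and (ii).** Put $\ell=\lceil4n/(\mu r)\rceil\le8n/(\mu r)$. Since $\mu\ge24$, there are disjoint column sets $J_1,\dots,J_{3r}$ of size $\ell$. Define

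$$B_j=\sum_{k=(j-1)r+1}^{jr}u_k\mathbf 1_{J_k}^T,\qquad j=1,2,3.$$

For $g\in\{0,1\}^n$, set

$$\bar L^d=B_1+\epsilon g\mathbf 1_{J_1}^T,\qquad \bar L^{d-1}=B_2,\qquad \bar L^t=B_3\quad(t\le d-2).$$

At $\epsilon=0$, the three quantities in Definition 1 are at most $4r/n$, $1/\ell$ and $\sqrt{2/(n\ell)}$ for every nonzero change. All three inequalities are strict.

The perturbation only replaces $u_1$ by $u_1+\epsilon g$, so for small $\epsilon$ it preserves all ranks. Singular projections and polar factors are continuous on matrices of fixed rank. We can therefore fix $\epsilon>0$ such that all $2^n$ sequences lie in $\mathcal L$ and $\ell\epsilon^2/2\le\log2$.

Draw $g$ uniformly. In both parts below, the pairs consisting of $g_i$ and the data in row $i$ are independent over $i$. The best probability of recovering $g$ is thus the product of the best probabilities for its bits. It suffices to show that each bit has Bayes error at least $n^{-1/2}/8$, because then this product is at most

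$$(1-n^{-1/2}/8)^n\le\exp(-\sqrt n/8).$$

**Part (i).** Reveal the redraw times to the estimator. Call an entry *useful* if it is observed in frame $d$ and in an earlier frame, with no redraw in between. This has probability at most

$$p\min\Big\{1,\ p\sum_{k=1}^{d-1}(1-1/\tau)^k\Big\}\le q_*:=p\min\{1,pd,p\tau\}.$$

By assumption, $q_*\le1/48$. The set $\{i\}\times J_1$ contains no useful entry with probability at least

$$(1-q_*)^\ell\ge\exp(-2q_*\ell)\ge n^{-1/2}.$$

On this event, $g_i$ shifts at most $\ell$ readings by $\epsilon$. Each contains an independent standard Gaussian error that is observed nowhere else. The conditional divergence is at most $\ell\epsilon^2/2\le\log2$, so (F4) gives conditional error at least $1/8$.

**Part (ii).** Give every entry an independent standard Gaussian error that is constant in time. In frame $d$, add a further error $\epsilon(1-2g_i)$ at each $(i,j)$ with $j\in J_1$, independently with probability $(1-\delta)/2$. This flips the bit carried by that entry. For every $g$, condition (6) holds.

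An entry is observed in frame $d$ and in another frame with probability at most $q_*=p\min\{1,pd\}$. It then contributes divergence

$$\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2.$$

Any other entry of the block contributes at most $\epsilon^2/2$, by joint convexity of the divergence. The divergence for row $i$ is therefore at most

$$3\delta^2q_*\ell+\ell\epsilon^2/2\le\tfrac12\log n+\log2.$$

Now (F4) gives the required error $n^{-1/2}/8$.

**Part (iii).** Take disjoint column sets $J_1,\dots,J_r$ of size $\ell=\lfloor n/r\rfloor$. They cover at least half the columns. Choose $dr$ distinct cosine vectors $u_{t,k}$ and independent uniform vectors $g_{t,k}\in\{0,1\}^n$. With $q_*=p\min\{1,pd\}$, set

$$\bar L^t=\sum_{k=1}^r(\Lambda u_{t,k}+\epsilon g_{t,k})\mathbf 1_{J_k}^T,\qquad \epsilon=\frac{\sigma}{\sqrt{\ell q_*}}.$$

As $\Lambda\to\infty$, the three quantities in Definition 1 have limits at most $4r/n$, $2r/n$ and $\sqrt{8r}/n$. Thus all changes are $\mu$-incoherent for large $\Lambda$. Let the constant corruption have i.i.d. $\mathcal N(0,v)$ entries.

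Flipping one bit shifts $\ell$ entries of one frame by $\epsilon$. Such an entry is observed in that frame and in another with probability at most $q_*$, and it then contributes divergence at most $\epsilon^2/(2\sigma^2)$. Otherwise it contributes at most $\epsilon^2/(2v)$. For large $v$, the total divergence is at most $1$.

Fix $s\ne t$ and an entry $(i,j)$ with $j\in J_k$. Reveal all bits except $(g_{s,k})_i$. The two possible values of $\bar L_{ij}^{st}$ differ by $\epsilon$, so (F4) bounds the expected absolute error below by $\epsilon\exp(-1)/8$. Averaging over pairs and entries gives Bayes risk at least

$$\frac{\epsilon\exp(-1)}{16}>\frac\sigma{44}\sqrt{\frac r{nq_*}}.$$

Some fixed choice of the bits and the corruption therefore has the stated risk. ∎
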